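# Active Complete Ordering from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set ordering asks for the top-$k$ inputs of a blackbox function, for one or several values of $k$. The answer depends only on how the inputs are ordered, yet the existing solution estimates function values. We determine, up to logarithmic factors, how many *comparisons* it takes to order the entire domain, which settles every $k$ at once.

The function has smoothness $\nu$ on $[0,1]^d$ (e.g., bounded Matérn-$\nu$ norm), and any two points of the cube may be compared. No link function is assumed. A response need only have $\sigma$-sub-Gaussian noise and a mean that has the correct sign and is at least as large as the gap. For fixed $d$ and known, fixed $\nu$ and norm bound, the worst-case number of comparisons needed to leave no inversion with a gap above $\varepsilon$ is

$$\tilde\Theta\big(\varepsilon^{-d/\nu}(1+\sigma^2/\varepsilon^2)+\varepsilon^{-1/3}\big).$$

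The first term is the cost of estimating the function from its values. Hence, at any fixed positive noise level, comparisons lose only logarithmic factors. The second term is a barrier that smoothness does not remove: exact comparisons attain the exponent of exact evaluations if and only if $\nu\le 3d$. We also show that the upper bound can fail when comparisons are confined to a finite pool.

## 1 Introduction

When a blackbox function is expensive to query, the cost of learning it depends on what we want to know. *Experimental design* (ED) recovers its values everywhere, while *Bayesian optimization* (BO) recovers only a maximizer. Nguyen et al. [11] placed *active set ordering* between the two. Its goal is to find the top-$k$ inputs, possibly for many $k$, and its regret is the largest gap of a wrongly ordered pair.

Their formulation rests on the observation that these sets are determined by comparisons. Their *mean prediction* (MP) algorithm nevertheless fits a Gaussian process to function values. Work that uses only comparisons has mostly pursued a maximizer. Kayal et al. [10] find an $\varepsilon$-maximizer of a Matérn-$\nu$ function from $\tilde O(\varepsilon^{-2-d/\nu})$ comparisons under a known logistic link. Optimization from comparisons is also studied in [7, 13], and an unknown link with a linear index in [9]. Comparison-based ranking and classification have been analyzed for linear models [5, 6, 8]. Active ranking of a smooth function has been analyzed from labels at single inputs [3].

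Let us consider a field of chemical concentrations inspected with an uncalibrated sensor, or by an expert who says which of two samples looks more polluted. The concentration is smooth, but the feedback need not be, and the concentration cannot be identified from it. We would still like to draw every contour line. One can sort a fine grid and extend the result by nearest neighbors, in the spirit of [18]. This takes about $\varepsilon^{-d/\min(\nu,1)}$ grid points and gains nothing from smoothness beyond $\nu=1$. Higher smoothness is normally exploited by interpolating values, and here there are no values to interpolate.

Our main contribution is to determine the cost of this problem for every $\nu$, $d$ and noise level, up to logarithmic factors, when any two points of the cube can be compared (Corollary 5.3). We begin with a one-dimensional building block, a *ladder* of inputs whose values rise in small steps (Sec. 3). We then infer, for every input, a point of the ladder with almost the same value (Sec. 4). The resulting algorithm orders the whole domain without a link function, at the rate that [10] obtains for one maximizer with a known link. In Sec. 5, we prove matching lower bounds. They show that $T$ exact comparisons cannot achieve regret below order $T^{-3}$, even for the *squared exponential* (SE) kernel.

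## 2 Preliminaries and Problem Statement

### 2.1 Complete Ordering

Let $f$ be a blackbox function on $\mathcal D\triangleq[0,1]^d$.

**Definition 2.1 (Regret).** A *complete ordering* is a score function $s:\mathcal D\to\mathbb Z$. Its regret is

$$r(s)\triangleq\sup\{f(x')-f(x): s(x)\ge s(x')\}.$$

For every finite $\mathcal X\subset\mathcal D$ and every $k$, the $k$ highest-scoring inputs of $\mathcal X$ have regret at most $r(s)$ in the sense of [11], however ties are broken. Unlike [11], we allow queries outside $\mathcal X$. Proposition 5.4 shows why.

### 2.2 Comparisons

At iteration $t$, the algorithm queries a pair $(x,x')\in\mathcal D^2$ and observes $Y_t=u_t+\xi_t$. The mean $u_t$ may depend on the pair and on the past. Given these, $\xi_t$ is centered and $\sigma$-sub-Gaussian, where $\sigma\ge0$.

**Assumption 2.2.** If $f(x)\ge f(x')$, then $u_t\ge f(x)-f(x')$. If $f(x)\le f(x')$, then $u_t\le f(x)-f(x')$.

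This is a version of the comparison oracle of [7]. It covers the following kinds of feedback.

- **Exact comparisons.** If $|f|\le B$, take $Y_t=2B\operatorname{sign}(f(x)-f(x'))$ and $\sigma=0$.
- **Binary preferences.** Suppose an input that is better by $\Delta\ge0$ wins with probability at least $1/2+c_0\Delta$. Take $Y_t=\pm1/(2c_0)$ and $\sigma=1/(2c_0)$.
- **Warped evaluations.** Suppose we observe $\psi(f(x))$ plus Gaussian noise, where $\psi$ is unknown and $\psi(v)-v$ is nondecreasing. Take the difference of two observations. The identity warp gives the observations of [11].

**Lemma 2.3 (Test).** *For $\rho>0$ and $\delta'\in(0,1)$, a test at accuracy $\rho$ uses at most $1+8\sigma^2\rho^{-2}\log(2/\delta')$ queries and returns $\succ$, $\prec$ or $\approx$. These assert, respectively, that $f(x)>f(x')$, that $f(x)<f(x')$, and that $|f(x)-f(x')|\le\rho$. The assertion is correct with probability at least $1-\delta'$.*

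### 2.3 Smoothness

**Definition 2.4.** Let $\nu>0$ and $m\triangleq\lceil\nu\rceil$. The class $\mathcal F_\nu(B)$ consists of the functions with $|f|\le B$ that have the following property. On every closed dyadic cube $Q\subseteq\mathcal D$ of side $\ell$, some polynomial $p_Q$ of degree at most $m$ satisfies $|f-p_Q|\le B\ell^\nu$.

The algorithm knows $\nu$, $B$ and $\sigma$. Fix a target regret $\varepsilon\le B/2$ and a failure probability $\delta\le1/2$. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and define

$$L\triangleq\log\frac{B}{\varepsilon\delta},\qquad \kappa\triangleq1+\frac{L\sigma^2}{\eta^2}.$$

Let $h$ be the largest power of $1/2$ with $Bh^\nu\le\eta$. The $h^{-d}=O((B/\eta)^{d/\nu})$ closed dyadic cubes of side $h$ are called *cells*.

Constants in $O(\cdot)$ depend only on $d$, $\nu$ and, where relevant, the kernel. In particular, a constant in $O(\eta)$ never depends on how many steps have been performed. A tilde hides logarithmic factors.

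**Lemma 2.5.**

*(i) A function of norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel belongs to $\mathcal F_\nu(O(B))$. For the SE kernel, this holds for every $\nu$.*

*(ii) Let $f\in\mathcal F_\nu(B)$ and let $C$ be a cell. After $C$ is rescaled to the unit cube, $p_C$ has coefficients $O(B)$. Its restriction $q$ to any segment in $C$, parametrized affinely by $[0,1]$, satisfies $|q'''|\le\Gamma$ for a known $\Gamma=O(L(Bh^3+\eta))$.*

Lemmas 2.3 and 2.5 are proved in Appendix A. Below, tests have accuracy $\eta$ unless stated otherwise. We will take $\log(1/\delta')=O(L)$, so such a test costs $O(\kappa)$ queries. The lemmas of Secs. 3 and 4 assume that $f\in\mathcal F_\nu(B)$ and that all tests are correct.

## 3 Active Ordering along a Segment

Wold's classical construction of a utility function assigns to each alternative the position of an equally preferred point on a ray [17]. Preferences are assumed to increase along that ray. We are given no such ray, so we first build a substitute.

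### 3.1 Inference

A *chain* is a finite sequence of inputs whose consecutive values differ by $O(\eta)$. For example, by Lemma 2.5(ii), dividing a segment within a cell into $\lceil B/\eta\rceil$ equal steps gives a chain. We call it the chain of that segment.

**Lemma 3.1 (Matching).** *Let $y_0,\dots,y_M$ be a chain with $f(y_0)-O(\eta)\le f(x)\le f(y_M)+O(\eta)$. Then $O(\log(M+1))$ tests find an index $i$ with $|f(y_i)-f(x)|=O(\eta)$.*

A match tells us that a linear functional of the local polynomial coefficients is small. We combine such facts using the barycentric spanner exchange of Awerbuch and Kleinberg [1].

Let $\theta\in\mathbb R^D$ be unknown, with $D=O(1)$ and a known bound $\|\theta\|_\infty\le\beta=\Theta(B)$. A *table* for $\theta$ is a basis $b_1,\dots,b_D$ such that $|\langle\theta,b_j\rangle|\le1$ for all $j$. Initially, $b_j=e_j/\beta$. Writing $[z]$ for the coordinates of $z$ in this basis, we have

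$$|\langle\theta,z\rangle|\le\|[z]\|_1.\tag{1}$$

Suppose we learn that $|\langle\theta,z\rangle|\le1$ for some $z$ with $|[z]_j|>2$. An *exchange* replaces $b_j$ by $z$.

**Lemma 3.2.** *If every exchanged vector has norm $O(1/\eta)$, a table undergoes $O(L)$ exchanges.*

Both lemmas are proved in Appendix B.

### 3.2 Sampling Strategy

A sequence or path $(x_t)$ is *nearly increasing* if $f(x_t)\le f(x_{t'})+O(\eta)$ whenever $t\le t'$. It is *nearly monotone* if it or its reversal is nearly increasing.

**Lemma 3.3.** *A segment within a cell can be divided into $O(L)$ nearly monotone arcs using*

$$O\big(L^2\kappa+L^{4/3}h(B/\eta)^{1/3}\big)$$

*queries.*

The proof is in Appendix C.

**Remark 3.4 (The cube root).** Suppose that a smooth function increases along a grid of step $\tau$. A decrease hidden between interior grid points requires two nearby zeros of the derivative, so its depth is $O(\tau^3)$. This suggests $\tau\approx(\eta/B)^{1/3}$. Testing every step at accuracy $\eta$ would be too expensive under noise. Instead, we test at an accuracy proportional to our current upper bound on the step's gap. An inconclusive test improves that bound through an exchange, which can happen only $O(L)$ times.

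### 3.3 Ladder

**Definition 3.5.** A *ladder* is a nearly increasing chain $(\lambda_i)$ indexed by an interval of integers. Each point is labeled by a cell containing it. A *label change* is a pair of consecutive points with different labels.

**Lemma 3.6 (Extension).** *Start with a one-point ladder. Given any $b\in\mathcal D$, we can append points so that the last value is at least $f(b)-\eta$. Given any $a\in\mathcal D$, we can prepend points so that the first value is at most $f(a)+\eta$. After any number of such extensions, the sequence is a ladder, with constants independent of that number.*

*One extension adds $O(LB/(h\eta))$ points and $O(1/h)$ label changes. Its number of queries is*

$$O\big(L^2\kappa/h+L^{4/3}(B/\eta)^{1/3}\big).$$

The proof is in Appendix D. Existing points keep their indices when the ladder is extended.

## 4 Active Complete Ordering

We now use the ladder to order all of $\mathcal D$. Divide each cell into $\lceil B/\eta\rceil^d$ equal subcubes, and call their centers *grid points*. Since $f$ varies by $O(\eta)$ on a subcube, it suffices to score the grid points. Let $U$ be the set of those not yet scored.

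### 4.1 Prediction

Write $p_C(x)=\langle\theta_C,\phi_C(x)\rangle$, where $\phi_C$ lists the monomials in the rescaled coordinates of $C$. For each ordered pair of cells $(C,C')$, we keep a table for $(\theta_C,\theta_{C'})$. For $x\in C$ and $y\in C'$, define

$$z(x,y)\triangleq\frac{(\phi_C(x),-\phi_{C'}(y))}{K_1\eta},$$

where $K_1$ is a constant fixed in Appendix F. Every point used below comes with a designated cell.

We say that $(x,y)$ is *linked* if $\|[z(x,y)]\|_\infty\le2$. This can be checked without queries. By (1), a linked pair satisfies $|f(x)-f(y)|=O(\eta)$.

Each round of the algorithm selects some cells as *hubs*, each with a chain inside it.

**Definition 4.1 (Scoring rule).** Suppose that $x\in U$, that $y$ lies on the chain of a hub, and that both $(x,y)$ and $(y,\lambda_i)$ are linked. Set $s(x)=i$ and remove $x$ from $U$. Repeat while possible.

### 4.2 Sampling Strategy

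A cell on which $f$ is steep may match ladder points in about $1/h$ different cells. Linking cells directly to the ladder could therefore involve about $h^{-d-1}$ tables. Passing through hubs reduces this to $\tilde O(h^{-d})$.

Suppose that each cell $C$ under consideration has an interval $I_C$ of ladder indices. We partition $\bigcup_C I_C$ into *blocks* as follows. Take the smallest index $i$ not yet in a block. Among the intervals containing $i$, choose one, $I_H$, with the largest right endpoint. The next block is $[i,\max I_H]$, and its hub is $H$.

**Lemma 4.2.** *There are at most $h^{-d}$ blocks, and each $I_C$ meets at most two of them.*

The proof is in Appendix E.

To *scan* a set for a highest point, we keep an incumbent and replace it only when a test declares the next point strictly better. The result is within $\eta$ of the maximum. Scanning for a lowest point is symmetric.

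Algorithm 1 repeatedly samples unresolved inputs and removes those that can be inferred, as in [8].

---

**Algorithm 1** Ladder Matching

**Require:** $\nu,B,\sigma,\varepsilon,\delta$

1. Let $U$ contain all grid points. Start with an arbitrary one-point ladder.
2. **While** $U\ne\emptyset$, perform a round consisting of lines 3–6.
3. Set $n_0=|U|$. For each cell $C$ meeting $U$, draw a sample $P_C$ of $\Theta(L)$ independent uniform points of $U\cap C$. Scan it for a lowest point $a_C$ and a highest point $b_C$.
4. Scan the $a_C$ for a lowest point $a$ and the $b_C$ for a highest point $b$. Extend the ladder down to $a$ and up to $b$.
5. Match each $a_C$ and $b_C$ on the ladder, and let $I_C$ be the interval between the two indices. Form blocks and hubs. The chain of hub $H$ is that of the segment from $a_H$ to $b_H$. Apply the scoring rule.
6. **While** $|U|>n_0/2$:
   - (a) Draw $x$ uniformly from $U$, and let $C$ be its cell. Test $x$ against every point of $P_C$. If all outcomes are $\succ$, or all are $\prec$, skip (b) and (c).
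   - (b) Match $x$ with some $\lambda_i$, $i\in I_C$. Let $H$ be the hub of the block containing $i$. Match $x$ with a point $y$ on the chain of $H$.
   - (c) At least one of $(x,y)$ and $(y,\lambda_i)$ is not linked. Exchange the vector of one such pair into its table. Apply the scoring rule.
7. **Return** $s$, giving each input the score of the center of a subcube containing it.

---

**Theorem 4.3.** *Let $f\in\mathcal F_\nu(B)$ and let Assumption 2.2 hold. With probability at least $1-\delta$, Algorithm 1 returns a complete ordering with $r(s)\le\varepsilon$ within*

$$O\left(L^5\left[\Big(\frac B\varepsilon\Big)^{d/\nu}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+\Big(\frac B\varepsilon\Big)^{1/3}\right]\right)$$

*queries.*

The proof is in Appendix F.

**Remark 4.4 (Cumulative regret).** Fix $B$ and $\sigma>0$. Run Algorithm 1 with targets $B2^{-j}$ and failure probabilities $\delta2^{-j}$, for $j=1,2,\dots$, and predict from the last completed run. With probability at least $1-\delta$, the regret at every iteration $t$ is $\tilde O(t^{-\nu/(2\nu+d)})$. The cumulative regret of [11] is thus $\tilde O(T^{(\nu+d)/(2\nu+d)})$, simultaneously for all $k$. With the information gain estimate of [15], the Matérn bound for MP is $\tilde O(T^{1/2+d/(2\nu+d)})$. MP uses function values, although it samples only within its pool.

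## 5 Lower Bounds

An *instance* consists of a function and a mean response for each pair, satisfying Assumption 2.2, with independent $\mathcal N(0,\sigma^2)$ noise. An algorithm *succeeds* on it if its regret is at most $\varepsilon$ with probability at least $3/4$. Our lower bounds share one standard change-of-measure argument. All proofs are in Appendix G.

**Lemma 5.1.** *Let $u^0$ be a reference mean response. Let $\mathcal Q_1,\dots,\mathcal Q_M$ be sets of query pairs, with each pair in at most two of them. Suppose that for each $a$ there are two instances such that:*

- *their mean responses equal $u^0$ outside $\mathcal Q_a$ and differ from it by at most $\Delta$ inside;*
- *they order some pair in opposite ways, both with a gap greater than $\varepsilon$.*

*An algorithm that makes at most $T$ queries and succeeds on all these instances has $T\ge\frac M8\max(1,\sigma^2/\Delta^2)$.*

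**Theorem 5.2.** *Suppose that an algorithm makes at most $T$ queries and succeeds on every instance whose function has RKHS norm at most $B$. There is a constant $c>0$ such that the following hold for $\varepsilon\le cB$.*

*(i) For the Matérn-$\nu$ kernel, $T\ge c(B/\varepsilon)^{d/\nu}(1+\sigma^2/\varepsilon^2)$.*

*(ii) If the RKHS contains $g$, $g^2$ and $g^3$ for some nonconstant continuous $g$, then $T\ge c(B/\varepsilon)^{1/3}$, even with exact comparisons. This includes every Matérn and SE kernel.*

Part (i) uses the familiar bumps of [2, 12]. Part (ii) hides a short reversal in an otherwise increasing transformation of $g$. It is related to the difficulty of finding a small interval in active classification [4].

**Corollary 5.3.** *Under Assumption 2.2, with queries allowed anywhere in $\mathcal D$ and $\varepsilon\le cB$, the minimax number of queries for complete ordering on the Matérn-$\nu$ ball of radius $B$ is*

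$$\tilde\Theta\left(\Big(\frac B\varepsilon\Big)^{d/\nu}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+\Big(\frac B\varepsilon\Big)^{1/3}\right).$$

*For the SE kernel and exact comparisons, it is $\tilde\Theta((B/\varepsilon)^{1/3})$.*

This follows from Lemma 2.5(i) and Theorems 4.3 and 5.2, taking $\nu=3d$ for the SE kernel. The table gives the resulting regret after $T$ queries, ignoring logarithms. The rates for estimation from values are classical [14, 16].

| Setting | Estimation from values | Ordering from comparisons |
|---|---|---|
| Matérn-$\nu$, fixed $\sigma>0$ | $T^{-\nu/(2\nu+d)}$ | $T^{-\nu/(2\nu+d)}$ |
| Matérn-$\nu$, exact | $T^{-\nu/d}$ | $T^{-\min(\nu/d,\,3)}$ |
| SE, exact | faster than any power | $T^{-3}$ |

Matching relies on the freedom to move an input until it ties with another. Without this freedom, the upper bound can fail.

**Proposition 5.4 (Finite pools).** *Let $d\ge3$, and let $\varepsilon/B$ be sufficiently small. There is a finite $\mathcal X\subset\mathcal D$ such that ordering $\mathcal X$ on the Matérn-$\nu$ ball of radius $B$, using only comparisons within $\mathcal X$, requires $\Omega(M+\sigma^2M^3/B^2)$ queries, where $M=\Theta((B/\varepsilon)^{1-2/d})$.*

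For fixed $B$ and $\sigma>0$, this is $\Omega(\varepsilon^{-3+6/d})$. It is polynomially larger than the bound of Theorem 4.3 when $6/d+d/\nu<1$.

**Remark 5.5 (Ordering can be cheaper than ED).** Suppose that we observe $F=\psi\circ f$ with fixed positive Gaussian noise, where the unknown $\psi$ has slopes in $[1,3]$. Theorem 4.3 orders $F$ with regret $\varepsilon$ using $\tilde O(\varepsilon^{-2-d/\nu})$ evaluations. Estimating $F$ uniformly within $\varepsilon$ requires $\Omega(\varepsilon^{-3})$ evaluations (Appendix G.4). Thus, for $\nu>d$, ordering is polynomially cheaper than ED in this model.

## 6 Conclusion

For a smooth function on a cube, with comparisons allowed between any two points, we have determined the cost of complete ordering up to logarithmic factors. At a fixed positive noise level, it equals the cost of estimation from values, although no link function is assumed. With exact comparisons, hidden reversals limit the regret to order $T^{-3}$. The algorithm needs $\nu$, $B$ and $\sigma$, and we have not optimized its logarithmic factors or its dependence on $d$.

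## A Proofs of Lemmas 2.3 and 2.5

**Lemma 2.3.** Query the pair $\max(1,\lceil8\sigma^2\rho^{-2}\log(2/\delta')\rceil)$ times. Return $\succ$ if the average response exceeds $\rho/2$, return $\prec$ if it is below $-\rho/2$, and return $\approx$ otherwise.

Let $\bar u$ be the average of the means. By Azuma's inequality, the average response is within $\rho/2$ of $\bar u$ with probability at least $1-\delta'$. The three outcomes then imply $\bar u>0$, $\bar u<0$ and $|\bar u|\le\rho$, respectively. By Assumption 2.2, $\bar u$ has the sign of $f(x)-f(x')$ and at least its magnitude. ∎

**Lemma 2.5(i).** The function $f$ extends to $\mathbb R^d$ with the same RKHS norm. Its squared norm is a constant times $\int|\hat f|^2/S$, where $S$ is the spectral density [16, Ch. 10]. Both kernels satisfy $S(\omega)=O((1+\|\omega\|)^{-2\nu-d})$.

In the Fourier inversion formula, replace $e^{i\omega\cdot x}$ by its degree-$m$ Taylor polynomial at the center of $Q$ if $\|\omega\|\le1/\ell$, and by zero otherwise. The real part of the result is a polynomial. By Cauchy–Schwarz, its error on $Q$ is at most

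$$O(B)\left(\int S(\omega)\min(1,\ell\|\omega\|)^{2m+2}\,d\omega\right)^{1/2}=O(B\ell^\nu),$$

because $m+1>\nu$. Also, $|f|=O(B)$ because the kernel is bounded. ∎

**Lemma 2.5(ii).** We have $|p_C|\le2B$ on $C$. Equivalence of norms on polynomials of degree at most $m$ bounds its rescaled coefficients.

Let $\mathcal D=Q_0\supset\dots\supset Q_j=C$ be the dyadic ancestors of $C$, so $j=O(L)$. On $Q_i$, we have $|p_{Q_i}-p_{Q_{i-1}}|=O(B2^{-i\nu})$. By equivalence of norms and scaling, the third derivatives of this difference are $O(B2^{i(3-\nu)})$ there. Those of $p_{Q_0}$ are $O(B)$.

Summing shows that the third derivatives of $p_C$ are $O(LB\max(1,h^{\nu-3}))$ on $C$. Parametrizing a segment in $C$ by $[0,1]$ multiplies this bound by $O(h^3)$, and $Bh^\nu\le\eta$. ∎

## B Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Maintain indices $i\le j$, initially $0$ and $M$, with

$$f(y_i)-O(\eta)\le f(x)\le f(y_j)+O(\eta).$$

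Test the middle point against $x$. Move $j$ to the middle if the outcome is $\succ$, and move $i$ there otherwise. The new endpoint satisfies its inequality with tolerance $\eta$, so errors do not accumulate. Once $j\le i+1$, the chain property gives the claim. ∎

**Lemma 3.2.** The absolute determinant of the basis starts at $\beta^{-D}$. An exchange multiplies it by $|[z]_j|>2$. By Hadamard's inequality, it is always $O(\eta^{-D})$. Hence there are $O(\log(B/\eta))=O(L)$ exchanges. ∎

## C Proof of Lemma 3.3

Parametrize the segment by $[0,1]$. Let $g$ and $q$ be the restrictions of $f$ and $p_C$, so $|g-q|\le\eta$. Write

$$q'(t)=\langle\theta,\varphi(t)\rangle,\qquad\varphi(t)=(1,t,\dots,t^{m-1}),$$

where $\|\theta\|_\infty=O(B)$. Keep a table for $\theta$, and define $w(t)\triangleq\|[\varphi(t)]\|_2$. Then $w^2$ is a positive polynomial of degree at most $2m-2$. By (1), $|q'|\le\sqrt m\,w$.

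The procedure runs in passes. Each pass either returns the required arcs or ends with an exchange. Let $K$ be an integer constant chosen below.

**Partition.** Let $Z$ consist of $0$, $1$ and the complex roots of $w^2$. Bisect $[0,1]$ recursively, stopping at an interval $I$ when

$$|I|\le\eta/B\quad\text{or}\quad\operatorname{dist}(I,Z)\ge6m|I|.$$

Since $|Z|\le2m$, only $O(1)$ intervals of each length are split. There are therefore $O(L)$ final intervals.

On an interval of the first kind, $g$ varies by $O(\eta)$. For any other final interval, its concentric triple $3I$ lies in $[0,1]$. On $3I$, factoring $w^2$ gives

$$|(\log w)'|\le\frac{m-1}{(6m-1)|I|}\le\frac1{6|I|}.$$

Thus $w$ varies by at most a factor of $2$ there. Set $G\triangleq|I|\min_{3I}w$. Equivalence of norms, applied to $q'$ on $3I$, gives

$$|q^{(j)}|=O(G/|I|^j)\quad\text{on }3I,\qquad j=1,2,3.\tag{2}$$

If $G\le K^2\eta$, then $g$ again varies by $O(\eta)$ on $I$, and no test is needed.

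**Tests.** For each remaining interval, define

$$J\triangleq\max\left\{K,\left\lceil\Big(\frac{\min(G,\Gamma|I|^3)}{\eta}\Big)^{1/3}\right\rceil\right\},\qquad\tau\triangleq\frac{|I|}J,\qquad\rho\triangleq\frac G{KJ}.$$

Since $G>K^2\eta$, we have

$$\eta J\le2G/K,\qquad J^3=O(G/\eta).\tag{3}$$

Divide $I$ into $J$ steps of length $\tau$, and add one step on each side. Test the endpoints of each step at accuracy $\rho$.

**Case 1: some outcome is $\approx$, or two consecutive outcomes are opposite.** We claim that, within distance $\tau$ of a known step endpoint $t$, there is a point $\zeta\in3I$ with

$$|q'(\zeta)|\le(\rho+2\eta)/\tau.$$

For an outcome $\approx$, this is the mean value theorem. For opposite outcomes, $q'$ takes a value at least $-2\eta/\tau$ on one step and a value at most $2\eta/\tau$ on the other. Continuity gives the claim, with $t$ their common endpoint.

Using (2), (3) and $J\ge K$, we obtain

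$$|q'(t)|\le\frac{(\rho+2\eta)J+O(G/J)}{|I|}\le\frac{C_m}{K}\,w(t),$$

where $C_m$ depends only on $m$. Choose $K\ge3\sqrt m\,C_m$, and let $z=3\sqrt m\,\varphi(t)/w(t)$. Then $|\langle\theta,z\rangle|\le1$ and $\|[z]\|_\infty\ge3$. Moreover, $\|z\|=O(1/\eta)$ because $w(t)\ge G\ge\eta$.

Exchange $z$ into the table and start a new pass. By Lemma 3.2, this happens $O(L)$ times.

**Case 2: all outcomes are strict and agree.** By symmetry, assume that $g$ increases from each step endpoint to the next. The choice of $J$, together with (2) and Lemma 2.5(ii), gives

$$\tau^3\sup_{3I}|q'''|=O(\eta).$$

The increment of $q$ over each step is at least $-2\eta$. By Taylor's theorem, it equals $\tau q'$ at the midpoint of the step, up to $O(\eta)$. Hence $q'\ge-O(\eta/\tau)$ at every midpoint.

Between consecutive midpoints, $q'$ differs from its linear interpolant by at most $\tau^2\sup_{3I}|q'''|=O(\eta/\tau)$. The midpoints span $I$ because of the two added steps. Thus $q'\ge-O(\eta/\tau)$ throughout $I$.

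It follows that $g$ drops by only $O(\eta)$ within a step. Between any two points of $I$, there are at most two partial steps, and $g$ increases over each complete step. So $I$ is nearly increasing.

A pass in which Case 1 never occurs returns its partition.

**Cost.** By (3), the tests on one interval use

$$O\big(J+L\sigma^2J^3/G^2\big)=O(J+\kappa)$$

queries. Within a pass, $\sum_I J\le O(L)+(\Gamma/\eta)^{1/3}$. All passes together therefore cost $O(L^2\kappa+L(\Gamma/\eta)^{1/3})$. Substituting the bound on $\Gamma$ proves the lemma. ∎

## D Proof of Lemma 3.6

We describe an upward extension. The downward one is symmetric.

Cut the segment from the last ladder point to $b$ into $O(1/h)$ pieces, each within a cell. Apply Lemma 3.3 to each piece, and traverse the resulting arcs in order. Let $v$ denote the current last ladder point. We maintain the invariant that the start $x$ of the current arc satisfies $f(x)\le f(v)+\eta$.

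Test the end $x'$ of the arc against $v$. If the outcome is not $\succ$, then $f(x')\le f(v)+\eta$, and we move to the next arc. Otherwise,

$$f(x)-\eta\le f(v)<f(x').$$

The arc is then nearly increasing. Indeed, if its reversal is nearly increasing, all its values lie between $f(x')-O(\eta)$ and $f(x)+O(\eta)$, a range of length $O(\eta)$.

Match $v$ on the chain of this arc. Append that chain from the matched point through $x'$, labeled by the cell of the piece. The new last point is $x'$, so the invariant is preserved. At the end, it gives $f(b)\le f(v)+\eta$.

Each junction is a match, so the sequence remains a chain. Let $v_0=\lambda_0,v_1,v_2,\dots$ be the successive last points over all upward extensions. Their values are strictly increasing. The portion appended between $v_j$ and $v_{j+1}$ is nearly increasing and has values in

$$[f(v_j)-O(\eta),\ f(v_{j+1})+O(\eta)].$$

The mirrored statements hold below $\lambda_0$. Hence the entire sequence is nearly increasing, with no accumulation of error.

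An extension has $O(L/h)$ arcs. Each adds $O(B/\eta)$ points and needs $O(L)$ further tests. Labels change only when we pass to a new piece. Adding the cost of Lemma 3.3 over the $O(1/h)$ pieces gives the stated bounds. ∎

## E Proof of Lemma 4.2

A block ends at the right endpoint of its hub's interval, so no cell is a hub twice.

Suppose that $I_C$ meets at least two blocks. It contains the first index of the second block that it meets. By the choice of the hub, that block extends at least to $\max I_C$. Hence $I_C$ meets no third block. ∎

## F Proof of Theorem 4.3

First assume that all tests are correct.

### F.1 Regret

We check that every match is legitimate. The scans in line 3 give

$$f(a_C)-\eta\le f\le f(b_C)+\eta\quad\text{on }P_C.$$

After line 4, every $f(a_C)$ and $f(b_C)$ lies between the first and last ladder values, up to $3\eta$. Thus Lemma 3.1 applies in line 5.

Since the ladder is nearly increasing, the following hold whichever of the two matched indices is smaller:

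$$f(\lambda_{\min I_C})\le f(a_C)+O(\eta),\qquad f(\lambda_{\max I_C})\ge f(b_C)-O(\eta),\tag{4}$$

$$f(a_C)-O(\eta)\le f(\lambda_i)\le f(b_C)+O(\eta)\quad\text{for all }i\in I_C.\tag{5}$$

If $x$ is not skipped in line 6(a), then

$$f(a_C)-2\eta\le f(x)\le f(b_C)+2\eta.$$

By (4), it can be matched with some $\lambda_i$, $i\in I_C$. This index also belongs to $I_H$. Applying (5) to $H$ shows that $x$ can be matched with a point $y$ on the chain of $H$.

The values of $x$, $y$ and $\lambda_i$ now agree up to $O(\eta)$, with a constant independent of $K_1$. Choose $K_1$ to exceed this constant by $2$. Then both candidate vectors in line 6(c) have inner product at most $1$ in magnitude with their tables' coefficient vectors. Their norms are $O(1/\eta)$. Since $x$ survived the scoring rule, at least one pair is not linked. The exchange is therefore valid.

Each round at least halves $U$, so the algorithm terminates after $O(L)$ completed rounds. By (1) and Definition 4.1, every grid point then satisfies

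$$|f(x)-f(\lambda_{s(x)})|=O(\eta).$$

The same follows for every $x\in\mathcal D$. Since the ladder is nearly increasing, $r(s)=O(\eta)$. This is at most $\varepsilon$ when $\eta/\varepsilon$ is a sufficiently small constant.

### F.2 Number of Queries

By Lemma 3.6, the ladder always has $O(L^2B/(h\eta))$ points and $O(L/h)$ label changes. In particular, every match takes $O(L)$ tests.

Fix a round. By Lemma 4.2, the pairs $(x,y)$ use at most $2h^{-d}$ tables. The table of $(y,\lambda_i)$ is determined by the block containing $i$ and the label of $\lambda_i$. These pairs therefore use at most $h^{-d}+O(L/h)$ tables. By Lemma 3.2, the number of exchanges in the round is at most

$$E=O(L^2h^{-d}).$$

Sort the $n_C$ points of $U\cap C$ at the start of the round by value. Call $P_C$ *good* if it meets both the lowest and the highest $\lceil n_C/8\rceil$ of them. This fails with probability at most $2(7/8)^{|P_C|}$.

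Suppose that all samples are good. Then at most $n_0/4$ points of $U$ have values outside the range of their cell's sample. While $|U|>n_0/2$, each draw is inside that range with conditional probability at least $1/2$. Such a draw is not skipped, because $\succ$ and $\prec$ assert strict inequalities. It therefore causes an exchange.

For $N>4E$, Azuma's inequality bounds by $e^{-N/8}$ the probability that the round has $N$ draws, of which fewer than $N/4$ are inside the range. We take $N=4E+\Theta(L)$.

Outside these exceptional events, a round has $O(L^2h^{-d})$ draws, each using $O(L)$ tests. The scans and the matches in line 5 use $O(Lh^{-d})$ tests. Summing over rounds and adding the ladder extensions gives

$$O\big(L^4h^{-d}\kappa+L^{7/3}(B/\eta)^{1/3}\big)$$

queries, which is within the claimed bound.

### F.3 Probability

The counts above bound the number of tests, at all accuracies, by some $N_{\max}=(LB/\eta)^{O(1)}$. Abort if this bound or the query bound is exceeded.

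Take $\delta'=\delta/(3N_{\max})$, so that $\log(1/\delta')=O(L)$. All tests are then correct with probability at least $1-\delta/3$. With sufficiently large constants in $|P_C|$ and $N$, union bounds over cells and rounds make each of the two exceptional events of Appendix F.2 have probability at most $\delta/3$. ∎

## G Proofs of the Lower Bounds

### G.1 Lemma 5.1

Run the algorithm on responses with mean $u^0$, and let $N_a$ count its queries in $\mathcal Q_a$. Some $a$ satisfies $\mathbb E_0N_a\le2T/M$.

Consider either instance associated with $a$. Coupling the runs until the first query in $\mathcal Q_a$ bounds the total variation distance from the reference run by $\mathbb E_0N_a$. If $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also bound it by

$$\sqrt{\mathbb E_0N_a\,\Delta^2/(4\sigma^2)}.$$

No ordering has regret at most $\varepsilon$ for both instances. Their output laws are therefore at distance at least $1/2$, and one of them is at distance at least $1/4$ from the reference. Hence $\mathbb E_0N_a\ge\frac14\max(1,\sigma^2/\Delta^2)$. ∎

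### G.2 Theorem 5.2

**(i)** Fix a smooth nonnegative bump of height $1$ supported inside the unit cube. Rescale it to side $\ell\le1$ and height $2\varepsilon$. The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$, so the rescaled bump has norm $O(\varepsilon\ell^{-\nu})$.

With $\ell=\Theta((\varepsilon/B)^{1/\nu})$, we obtain $M=\Omega((B/\varepsilon)^{d/\nu})$ translates $f_a$ with disjoint supports and norm at most $B$. Use the functions $\pm f_a$, with mean responses equal to their gaps. Let $u^0=0$, and let $\mathcal Q_a$ contain the pairs with a point in the support of $f_a$. Lemma 5.1 applies with $\Delta=2\varepsilon$.

**(ii)** The range of $g$ is a nondegenerate compact interval. For a small constant $c_1$, let $\tau=(\varepsilon/(c_1B))^{1/3}$. Choose $M=\Omega(1/\tau)$ disjoint intervals $V_a=[v_a-2\tau,v_a+2\tau]$ in that range. Define

$$\psi_a(v)=(v-v_a)^3-3\tau^2(v-v_a),$$

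$$f_0=c_1Bg,\qquad f_a=c_1B\big(\psi_a\circ g-\psi_a(0)\big).$$

These functions are combinations of $g,g^2,g^3$ with coefficients $O(c_1B)$. They therefore have norm at most $B$ when $c_1$ is small.

The cubic $\psi_a$ is strictly increasing outside $V_a$. On $V_a$, its values lie between its endpoint values $-2\tau^3$ and $2\tau^3$. Thus $f_a$ and $f_0$ compare a pair identically unless both of its $g$-values lie in $V_a$. Let $\mathcal Q_a$ be the set of those pairs.

Take points with $g$-values $v_a+\tau$ and $v_a-\tau$. Their gap is $2c_1B\tau>\varepsilon$ under $f_0$ and $-4c_1B\tau^3=-4\varepsilon$ under $f_a$.

Let each mean response be the sign of the gap times one common upper bound on all gaps. Apply Lemma 5.1 to the instances $f_0$ and $f_a$, with the responses of $f_0$ as the reference. It gives $T\ge M/8$.

Finally, take $g(x)=e^{-\alpha\|x\|^2}$. The Fourier formula in Appendix A shows that $g,g^2,g^3$ belong to every Matérn RKHS. They belong to the RKHS of $e^{-\|x-x'\|^2/(2l^2)}$ when $0<3\alpha<l^{-2}$. ∎

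### G.3 Proposition 5.4

Write an input as $(t,v,b)\in[0,1]\times[0,1]^{d-2}\times[0,1]$. Let $v_1,\dots,v_M$ form a grid of spacing $1/n$ in $[0,1]^{d-2}$, with $M=n^{d-2}$. The pool consists of the points $(i/M,v_i,b)$ for $1\le i\le M$ and $b\in\{0,1\}$. Define

$$f_0=c_1B\Big(t+\frac b{2M}\Big),\qquad f_a=c_1B\Big(t+\frac b{2dM}\Big(\|v-v_a\|^2-\frac1{2n^2}\Big)\Big).$$

These polynomials have degree at most $3$ and coefficients $O(c_1B)$. Their Matérn norms on $\mathcal D$ are at most $B$ when $c_1$ is small.

Under $f_a$, raising $b$ from $0$ to $1$ at an index $i\ne a$ increases the value by an amount in $(0,c_1B/(2M)]$. At index $a$, it decreases the value by $c_1B/(4dn^d)$. Choose $n=\Theta((B/\varepsilon)^{1/d})$ so that this decrease exceeds $\varepsilon$. The two functions then order the pool identically except for the pair at index $a$. On that pair, their gaps are opposite in sign and exceed $\varepsilon$ in magnitude.

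Distinct pool points have $f_0$-gap at least $c_1B/(2M)$, and $|f_a-f_0|\le c_1B/M$ on the pool. Each $f_a$-gap is thus at most five times the corresponding $f_0$-gap in magnitude.

Use $u^0(x,x')=5(f_0(x)-f_0(x'))$ for $f_0$. For $f_a$, use the same means with the sign reversed on the pair at index $a$. Both satisfy Assumption 2.2 on the pool. Lemma 5.1 applies with $\Delta=5c_1B/M$. ∎

### G.4 Remark 5.5

Take $f(x)=c_1Bx_1$. Let $\psi(v)$ equal $2v$ plus or minus a tent of slope $1$ and height $2\varepsilon$. The range of $f$ holds $\Omega(B/\varepsilon)$ disjoint such tents.

No estimate is uniformly within $\varepsilon$ of both signs of the same tent. The argument of Appendix G.1, with single evaluations as queries and $\psi(v)=2v$ as the reference, gives $\Omega(B\sigma^2/\varepsilon^3)$ evaluations. ∎
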